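\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{proposition}[global]{Proposition}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\du}{{\downarrow\uparrow}}

\begin{document}

\title{On a short proof of witnessed non-redundancy for graded attribute
  implications with globalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of a theorem of Vychodil: over a complete residuated
  lattice with globalization, every finite non-redundant set of graded
  attribute implications with saturated consequents is equivalent to a
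  non-redundant set whose non-redundancy is witnessed by its antecedents. The
  proof includes the explicit construction, in which all antecedents are
  closed at once. It consists of choosing a violated implication with a
  minimal consequent and taking one intersection. We extend the argument to
  hedges whose fixed points other than $1$ are nilpotent, which confirms a
  hypothesis of Vychodil on finite \L ukasiewicz chains. For finite residuated
  lattices, the construction is correct on all inputs for these hedges only.
\end{abstract}

\section{Introduction}
This paper is concerned with the proof of the main theorem of~\cite{Vy1} on
sets of graded attribute implications. These are if-then rules in which every
attribute carries a threshold. For example,
\begin{align*}
  \{{}^{0.8\!}/\text{\emph{ripe}}, {}^{0.6\!}/\text{\emph{red}}\}
  \Rightarrow \{{}^{0.7\!}/\text{\emph{sweet}}\}
\end{align*}
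states that a fruit which reaches the degree $0.8$ of ripeness and the degree
$0.6$ of redness also reaches the degree $0.7$ of sweetness. How strictly the
thresholds are read is controlled by a parameter called a hedge~\cite{BV}. The
strictest hedge is globalization, under which a rule applies only if all
thresholds in its antecedent are met.

A rule is non-redundant in a set of rules if some model of the other rules
violates it. Vychodil~\cite{Vy1} calls the non-redundancy \emph{witnessed} if
the antecedent of each rule is such a model. This property is of interest in
formal concept analysis because, together with saturation of consequents, it
characterizes the bases given by systems of pseudo-intents, the graded
counterparts of the bases of Guigues and Duquenne~\cite{GD}. The main theorem
of~\cite{Vy1} says that, under globalization, witnesses can always be obtained
from a finite non-redundant set with saturated consequents. It suffices to
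replace every antecedent by its closure under the other rules.

The difficulty is that all rules are weakened at the same time, and each
weakening is justified by rules which are themselves being weakened.
In~\cite{Vy1}, circularity is excluded by constructing a suitable total order
of the rules and following derivations along it. We show that neither the
order nor the derivations are needed. If a model of the new rules violated an
old rule, we could take such a rule with a minimal consequent. The
intersection of the model with the new antecedent of that rule would then
contradict the definition of the new antecedent. The resulting proof of
Theorem~\ref{th:main} takes three short paragraphs and uses only the
definitions.

The same intersection is useful beyond globalization. On the basis of
experiments, it is hypothesized in~\cite{Vy1} that the construction is also
correct on finite \L ukasiewicz chains with the identity as the hedge. We prove
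this in Theorem~\ref{th:nil}, which covers every hedge whose fixed points other
than $1$ are nilpotent. Theorem~\ref{th:conv} shows that, on finite residuated
lattices, no further hedge can be covered.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:survey} describes
the construction, its known proofs, and the ideas we take from them.
Section~\ref{sec:results} contains the short proof and its consequences for
pseudo-intents. Section~\ref{sec:notes} deals with other hedges.

\section{Preliminaries}\label{sec:prelim}
We follow the terminology of~\cite{BV,Vy1}. Throughout,
$\mathbf{L}=\langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is a complete
residuated lattice. That is, $L$ is a complete lattice with bounds $0$ and $1$,
$\langle L,\otimes,1\rangle$ is a commutative monoid, and $a\otimes b\le c$ is
equivalent to $a\le b\rightarrow c$. A \emph{hedge} is a map
${}^*\colon L\to L$ with
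\begin{align*}
  1^*=1,\qquad a^*\le a,\qquad (a\rightarrow b)^*\le a^*\rightarrow b^*,
  \qquad a^{**}=a^*.
\end{align*}
Hedges are monotone by the first and the third condition. Examples are the
identity and \emph{globalization}, which sends $1$ to $1$ and all other degrees
to $0$.

Let $Y$ be a finite non-empty set of attributes. The elements of $L^Y$ are
called $\mathbf{L}$-sets. Their inclusion $\subseteq$, their intersections, and
the $\mathbf{L}$-sets $c\otimes A$ and $c\rightarrow A$ for $c\in L$ are
defined componentwise; $\subset$ denotes strict inclusion. We put
$S(A,M)=\bigwedge_{y\in Y}(A(y)\rightarrow M(y))$. The conditions
$c\le S(A,M)$, $c\otimes A\subseteq M$, and $A\subseteq c\rightarrow M$ are
then equivalent.

A \emph{graded attribute implication} (a FAI, or a formula) is an expression
$A\Rightarrow B$ with an antecedent $A\in L^Y$ and a consequent $B\in L^Y$. Its
truth degree in $M\in L^Y$ is
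$\|A\Rightarrow B\|_M=S(A,M)^*\rightarrow S(B,M)$. We say that $M$
\emph{satisfies} the formula if this degree is $1$, and that it \emph{violates}
the formula otherwise. Under globalization, $M$ satisfies $A\Rightarrow B$ iff
\begin{align}
  A\subseteq M \text{ implies } B\subseteq M. \label{eq:glob}
\end{align}
For a general hedge, let $F$ be the set of its fixed points. Since $S(A,M)^*$
is the greatest element of $F$ below $S(A,M)$, $M$ satisfies $A\Rightarrow B$
iff
\begin{align}
  c\otimes A\subseteq M \text{ implies } c\otimes B\subseteq M
  \quad\text{for all } c\in F. \label{eq:hedge}
\end{align}

A \emph{model} of a set $\Gamma$ of FAIs is an $\mathbf{L}$-set satisfying all
its formulas, and $\Mod(\Gamma)$ is the set of all models. Conditions
\eqref{eq:glob} and~\eqref{eq:hedge} are preserved by arbitrary intersections,
so every $A\in L^Y$ is contained in a least model $[A]_\Gamma$. The degree to
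which $\Gamma$ entails a formula is the infimum of its truth degrees in the
models of $\Gamma$. Two sets are \emph{equivalent} if they have the same
models, which amounts to entailing every formula to the same degree. A formula
of $\Gamma$ is \emph{redundant} if it is satisfied by all models of the other
formulas. The set $\Gamma$ is \emph{non-redundant} if it has no such formula,
and \emph{minimal} if no equivalent set has fewer formulas.

\begin{definition}[\cite{Vy1}]
  A set $\Gamma$ of FAIs has \emph{saturated consequents} if $B=[A]_\Gamma$ for
  all $A\Rightarrow B\in\Gamma$. If $\Gamma$ is non-redundant, its
  non-redundancy is \emph{witnessed} if
  $A\in\Mod(\Gamma\setminus\{A\Rightarrow B\})$ for all
  $A\Rightarrow B\in\Gamma$.
\end{definition}

\section{Witnessed Non-Redundancy: Overview and Related Work}\label{sec:survey}
Let $\Gamma=\{A_1\Rightarrow C_1,\ldots,A_n\Rightarrow C_n\}$ be listed without
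repetitions. The construction of~\cite{Vy1} is
\begin{align}
  \Gamma_i=\Gamma\setminus\{A_i\Rightarrow C_i\},\qquad
  P_i=[A_i]_{\Gamma_i},\qquad
  \Sigma=\{P_i\Rightarrow C_i;\ 1\le i\le n\}. \label{eq:Sigma}
\end{align}
We keep this notation whenever such a set $\Gamma$ is given.

The original proof that $\Sigma$ is equivalent to $\Gamma$ has two stages.
First, \cite[Lemma~8]{Vy1} orders the formulas so that each $P_i$ is the
closure of $A_i$ under the preceding formulas alone. The order is built
inductively. To show that it can always be extended, one produces a cycle of
formulas and derives a redundancy from the cycle. Second,
\cite[Theorem~9]{Vy1} writes $P_i$ as a union of $A_i$ with a sequence of
consequents and performs two nested inductions, over the order and over this
sequence.

A later paper of Vychodil~\cite{Vy2} obtains witnesses by a rewriting process
which enlarges one antecedent at a time. Three lemmas show that a step
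preserves the models, saturation, and non-redundancy. The process terminates
when $\mathbf{L}$ is finite, and a fourth lemma shows that the final set is
witnessed. This method allows every hedge, and in that respect it is more
general than our results. On the other hand, its theorem assumes a finite
$\mathbf{L}$ and does not establish the correctness of~\eqref{eq:Sigma}.

For ordinary attribute implications, enlarging antecedents and consequents is a
classic way of computing the Guigues--Duquenne base, see Day~\cite{Day},
Wild~\cite{Wi1}, Duquenne~\cite{Du}, Rudolph~\cite{Ru}, and Arias and
Balc\'azar~\cite{AB}. One can replace the antecedents one after another,
closing each under the current versions of the other formulas. Equivalence is
then easy at every step, but one has to carry invariants through the
intermediate sets and argue separately that the outcome is~\eqref{eq:Sigma}.
One can also close each $A_i$ under just those formulas whose antecedents have
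a closure different from that of $A_i$. This gives the quasi-closure
of~\cite[Section~3.2]{Wi2}. Boros, \v{C}epek, and
Makino~\cite[Lemmas 3.1--3.4, Corollary 3.5]{BCM} give a recent concise
treatment, again by successive replacements. To obtain~\eqref{eq:Sigma} along
these lines, one must still show that the quasi-closure of $A_i$ equals $P_i$.

We take from this literature the idea that only formulas with smaller closures
contribute to the new antecedent, see \cite[Section~3.2]{Wi2} and
\cite[Lemma~3.3]{BCM}. Intersections of closed and pseudo-closed sets are also
a familiar tool~\cite{GW}. Our contribution is to combine the two in a direct
verification of~\eqref{eq:Sigma}, which needs no intermediate sets of formulas,
no auxiliary closure operator, and no derivations.

We finish the overview with the notions needed for applications to data. A
formal $\mathbf{L}$-context $\mathbf{I}=\langle X,Y,I\rangle$ has a finite
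non-empty set $X$ of objects and assigns a row $I_x\in L^Y$ to each $x\in X$. A
set $\Delta$ of FAIs is \emph{complete} in $\mathbf{I}$ if it entails every
$A\Rightarrow B$ to the degree $\bigwedge_{x\in X}\|A\Rightarrow B\|_{I_x}$. A
non-redundant complete set is a \emph{base}. Put
$A^\du=\bigcap_{x\in X}(S(A,I_x)^*\rightarrow I_x)$. By
\cite[Theorem~5.3]{BV}, if $\Delta$ is complete in $\mathbf{I}$, then
$[A]_\Delta=A^\du$ for all $A\in L^Y$. This is the only result we quote, and it
is used only to translate Theorem~\ref{th:main} into the language of contexts.
Finally, let $\mathcal{U}=\{P\in L^Y;\ P\ne P^\du\}$. A set
$\mathcal{P}\subseteq\mathcal{U}$ is a \emph{system of
pseudo-intents}~\cite{BV} if, for every $P\in\mathcal{U}$,
\begin{align}
  P\in\mathcal{P} \quad\text{iff}\quad
  P \text{ satisfies } Q\Rightarrow Q^\du
  \text{ for all } Q\in\mathcal{P}\setminus\{P\}. \label{eq:pseudo}
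\end{align}

\section{Results}\label{sec:results}
The following is \cite[Theorem~9]{Vy1}, stated together with the construction
from its proof. The lattice $\mathbf{L}$ may be infinite and need not be a
chain.

\begin{theorem}\label{th:main}
  Let $\mathbf{L}$ be a complete residuated lattice with globalization, and let
  $\Gamma$ be a finite non-redundant set of FAIs with saturated consequents.
  Then the set $\Sigma$ in~\eqref{eq:Sigma} is equivalent to $\Gamma$, it is
  non-redundant, and its non-redundancy is witnessed.
\end{theorem}
\begin{proof}
  By saturation, $C_i$ is a model of $\Gamma_i$ containing $A_i$, so
  $P_i\subseteq C_i$. Equality would make $A_i\Rightarrow C_i$ redundant,
  because every model of $\Gamma_i$ containing $A_i$ contains $P_i$. Thus
  \begin{align}
    A_i\subseteq P_i\subset C_i. \label{eq:strict}
  \end{align}

  Since $A_j\subseteq P_j$, an $\mathbf{L}$-set satisfying $A_j\Rightarrow C_j$
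  also satisfies $P_j\Rightarrow C_j$. Hence
  $\Mod(\Gamma)\subseteq\Mod(\Sigma)$, and $P_i$ satisfies $P_j\Rightarrow C_j$
  for all $j\ne i$. By~\eqref{eq:strict}, $P_i$ violates $P_i\Rightarrow C_i$.
  So $\Sigma$ is non-redundant and its non-redundancy is witnessed.

  Suppose that a model $M$ of $\Sigma$ violates some formula of $\Gamma$. Among
  the violated formulas, choose $A_i\Rightarrow C_i$ with $C_i$ minimal under
  inclusion. Then $M\cap P_i$ is a model of $\Gamma_i$. Indeed, if $j\ne i$ and
  $A_j\subseteq M\cap P_i$, then $C_j\subseteq P_i\subset C_i$, so $M$ satisfies
  $A_j\Rightarrow C_j$ by minimality, and $C_j\subseteq M\cap P_i$. This model
  contains $A_i$, and therefore it contains the least such model $P_i$. Now
  $P_i\subseteq M$ and $M\in\Mod(\Sigma)$ give $C_i\subseteq M$, contrary to the
  choice of $i$.
\end{proof}

The consequents of $\Sigma$ are saturated as well, since~\eqref{eq:strict} and
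the equivalence give $[P_i]_\Sigma=[P_i]_\Gamma=C_i$.

\begin{remark}
  The proof uses $L^Y$ only as a complete lattice, and it uses the finiteness
  of $\Gamma$ only to choose a minimal consequent. It therefore applies
  unchanged to an infinite $\Gamma$ whose consequents contain no infinite
  strictly descending chain.
\end{remark}

\begin{example}
  The chain condition cannot be omitted. Take $L=[0,1]$ with globalization and
  $Y=\{p,q\}$, and write $\mathbf{L}$-sets as pairs. For $i=1,2,\ldots$, let
  $A_i=(\frac1i,0)$ and $C_i=(\frac1i,\frac1i)$. Each $C_i$ is a model of the
  resulting set $\Gamma$, and $P_i=(\frac1i,\frac1{i+1})$. So $\Gamma$ is
  non-redundant and has saturated consequents. The pair $(1,0)$ contains no
  $P_i$ and is thus a model of $\Sigma$, but it violates every formula of
  $\Gamma$.
\end{example}

For completeness, we also derive the two statements on pseudo-intents which
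accompany the theorem, \cite[Theorem~10 and Corollary~11]{Vy1}. The first holds
for every hedge. Its proof unfolds the definitions, as the original one does.

\begin{proposition}\label{pr:pseudo}
  Let $\Delta$ be a base of\/ $\mathbf{I}$. The following are equivalent:
  \begin{enumerate}
  \item[(i)] $\Delta$ has saturated consequents and its non-redundancy is
    witnessed.
  \item[(ii)] $\Delta=\{P\Rightarrow P^\du;\ P\in\mathcal{P}\}$ for a system
    $\mathcal{P}$ of pseudo-intents of\/ $\mathbf{I}$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Let $\mathcal{P}$ be the set of antecedents of $\Delta$. Saturation means that
  $\Delta=\{P\Rightarrow P^\du;\ P\in\mathcal{P}\}$, so we may assume this. Then
  $\mathcal{P}\subseteq\mathcal{U}$, since a formula $P\Rightarrow P$ is
  redundant. For $P\in\mathcal{U}\setminus\mathcal{P}$, both sides
  of~\eqref{eq:pseudo} are false because $P$ is not a model of $\Delta$. For
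  $P\in\mathcal{P}$, condition~\eqref{eq:pseudo} says precisely that $P$ is a
  model of $\Delta\setminus\{P\Rightarrow P^\du\}$.
\end{proof}

In the second statement, finiteness of $\Gamma$ is automatic when $\mathbf{L}$
is finite. The proof of minimality adapts the classic argument, cf.~\cite{GW}.

\begin{corollary}\label{cor:base}
  Let ${}^*$ be globalization and let $\Gamma$ be a finite base of\/
  $\mathbf{I}$ with saturated consequents. Then $\{P_1,\ldots,P_n\}$ is a system
  of pseudo-intents of\/ $\mathbf{I}$ and $\Sigma$ is a minimal base of\/
  $\mathbf{I}$.
\end{corollary}
\begin{proof}
  By Theorem~\ref{th:main} and Proposition~\ref{pr:pseudo}, only minimality
  remains to be shown. Let $\Delta$ be equivalent to $\Gamma$. No $P_i$ is a
  model of $\Gamma$, so each $P_i$ violates a formula of $\Delta$. To get
  $|\Delta|\ge n$, it is enough to show that no $D\Rightarrow E\in\Delta$ is
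  violated by both $P_i$ and $P_j$ with $i\ne j$.

  Otherwise $P_i\cap P_j$ violates it too, and hence violates some
  $A_k\Rightarrow C_k$. Here $k\in\{i,j\}$, since the other formulas of
  $\Gamma$ are satisfied by both $P_i$ and $P_j$. Say $k=i$. Then
  $A_i\subseteq P_j$, and so $C_i\subseteq P_j$. But $C_i$ is a model of
  $\Delta$ with $D\subseteq P_i\subseteq C_i$. Therefore
  $E\subseteq C_i\subseteq P_j$, a contradiction.
\end{proof}

\section{Further Observations and Comments}\label{sec:notes}
Nothing in this section is needed for Theorem~\ref{th:main}. We show that its
proof also explains an experiment in~\cite[Section~5]{Vy1}. There,
construction~\eqref{eq:Sigma} was tested on finite chains with the identity as
the hedge, and it failed on some inputs unless the chain was a \L ukasiewicz
chain. Call $d\in L$ \emph{nilpotent} if some power $d\otimes\cdots\otimes d$
equals $0$.

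We need two standard properties of the set $F$ of fixed points of a hedge.
First, $F$ is closed under $\otimes$. Indeed, for $c,d\in F$, applying the hedge
to $c\le d\rightarrow(c\otimes d)$ gives $c\le d\rightarrow(c\otimes d)^*$, that
is, $c\otimes d\le(c\otimes d)^*$. Second, if $M$ satisfies a formula and
$c\in F$, then $c\rightarrow M$ satisfies it too. This follows from the first
property and~\eqref{eq:hedge}, because $d\otimes A\subseteq c\rightarrow M$ iff
$(c\otimes d)\otimes A\subseteq M$.

\begin{theorem}\label{th:nil}
  Let $\mathbf{L}$ be a complete residuated lattice with a hedge whose fixed
  points other than $1$ are nilpotent, and let $\Gamma$ be a finite
  non-redundant set of FAIs with saturated consequents. Then the set $\Sigma$
  in~\eqref{eq:Sigma} is equivalent to $\Gamma$, it is non-redundant, and its
  non-redundancy is witnessed.
\end{theorem}
\begin{proof}
  If $M\in\Mod(\Gamma_i)$, $c\in F$, and $c\otimes A_i\subseteq M$, then
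  $c\rightarrow M$ is a model of $\Gamma_i$ containing $A_i$, whence
  $c\otimes P_i\subseteq M$. So $P_i=C_i$ would again make $A_i\Rightarrow C_i$
  redundant, and~\eqref{eq:strict} holds. The second paragraph of the proof of
  Theorem~\ref{th:main} now applies without change. It remains to show that
  every $M\in\Mod(\Sigma)$ is a model of $\Gamma$.

  Call $\langle c,i\rangle$ a \emph{failure} if $c\in F$,
  $c\otimes A_i\subseteq M$, and $c\otimes C_i\nsubseteq M$. By~\eqref{eq:hedge},
  we must show that there is none. Let $\langle c,i\rangle$ be a failure and put
  $N=c\rightarrow M$. Then $A_i\subseteq N$. Moreover $P_i\nsubseteq N$, because
  $M$ satisfies $P_i\Rightarrow C_i$. Hence $N\cap P_i$ contains $A_i$ but not
  $P_i$, and it cannot be a model of $\Gamma_i$. So there are $j\ne i$ and
  $d\in F$ with
  \begin{align*}
    d\otimes A_j\subseteq N\cap P_i
    \quad\text{and}\quad
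    d\otimes C_j\nsubseteq N\cap P_i.
  \end{align*}
  As $P_i$ is a model of $\Gamma_i$, we have $d\otimes C_j\subseteq P_i$, and
  thus $d\otimes C_j\nsubseteq N$. Consequently, $\langle c\otimes d,j\rangle$ is
  a failure and $d\le e(i,j)$, where $e(i,j)=S(C_j,P_i)^*\in F$.

  Repeating this step gives an infinite sequence of failures
  $\langle c_t,i_t\rangle$ with $c_{t+1}\le c_t\otimes e(i_t,i_{t+1})$. If
  $e(i,j)=1$, then $C_j\subseteq P_i\subset C_i$. Since $\Gamma$ is finite, this
  cannot happen at all but finitely many steps. Hence some pair
  $\langle i,j\rangle$ with $e(i,j)\ne1$ occurs as
  $\langle i_t,i_{t+1}\rangle$ infinitely often. The degree $e(i,j)$ is
  nilpotent, so $c_t=0$ for large $t$. This is impossible for a failure.
\end{proof}

In a \L ukasiewicz chain, where $a\otimes b=\max\{0,a+b-1\}$, every degree below
$1$ is nilpotent. Theorem~\ref{th:nil} thus applies to all finite
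\L ukasiewicz chains and to the \L ukasiewicz structure on $[0,1]$, with
arbitrary hedges. In particular, it proves the hypothesis
of~\cite[Section~5]{Vy1}; we are not aware of an earlier proof. For the
converse, we generalize \cite[Example~4]{Vy1}.

\begin{theorem}\label{th:conv}
  Let $\mathbf{L}$ be finite and let the hedge have a fixed point other than $1$
  which is not nilpotent. Then there is a non-redundant set $\Gamma$ of two FAIs
  in three attributes, with saturated consequents, which is not equivalent to
  the set $\Sigma$ in~\eqref{eq:Sigma}.
\end{theorem}
\begin{proof}
  The powers of the fixed point decrease and stabilize at some $e\in F$ with
  $e\otimes e=e$ and $0<e<1$. Writing $\mathbf{L}$-sets as triples, let
  \begin{align*}
    A_1=(e,0,0),\quad C_1=(e,e,1),\qquad A_2=(1,0,0),\quad C_2=(1,1,1).
  \end{align*}
  By~\eqref{eq:hedge}, $C_1$ and $C_2$ satisfy both formulas
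  $A_i\Rightarrow C_i$, so the consequents are saturated. Next,
  \begin{align*}
    P_1=e\otimes C_2=(e,e,e),\qquad P_2=A_2\cup C_1=(1,e,1).
  \end{align*}
  Indeed, these triples are forced by $e\otimes A_2\subseteq A_1$ and
  $A_1\subseteq A_2$, and they are models of $\Gamma_1$ and $\Gamma_2$,
  respectively. Each $P_i$ violates $A_i\Rightarrow C_i$, so $\Gamma$ is
  non-redundant.

  Put $b=e\rightarrow0$ and $M=(1,b,b)$. Since $e\ne0$, we have $b\ne1$, and $M$
  violates $A_2\Rightarrow C_2$. On the other hand, let $c\otimes P_i\subseteq M$
  for $i=1$ or $i=2$. The second coordinate gives $c\otimes e\le b$, that is,
  $c\otimes e=c\otimes e\otimes e=0$. Hence $c\le b$ and
  $c\otimes C_i\subseteq M$. So $M$ is a model of $\Sigma$.
\end{proof}

Together, Theorems~\ref{th:nil} and~\ref{th:conv} determine when
construction~\eqref{eq:Sigma} is correct for all finite non-redundant sets with
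saturated consequents over a finite $\mathbf{L}$. This happens exactly when the
hedge has no $\otimes$-idempotent fixed point other than $0$ and $1$. For the
remaining hedges on finite lattices, witnesses can be obtained by the rewriting
method of~\cite{Vy2}. We leave open the exact condition for infinite
$\mathbf{L}$.

\end{document}
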